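# Random Phase Sampling on Lie Groups and their Homogeneous Spaces: how many phases make a sample Gaussian?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized random phase Fourier features give approximate samples of a stationary Gaussian process on a compact Lie group or homogeneous space. These samples have the right covariance but the wrong law. We determine how many phases are needed before no test can tell them from exact samples. On every compact homogeneous space, and for every truncation, the Hellinger distance with $S$ phases is comparable to $\min(1,S_*/S)$ with absolute constants. The threshold $S_*$ is an explicit fourth moment of the phase functions and does not depend on the kernel's coefficients. On a simple group of dimension $n$ and rank $r$, truncated at frequency $R$, it has order $R^{3n/2-r}$. There we also find the limiting total variation distance and an optimal test, and show that the best possible choice of phases needs order $\min(S_*,R^n)$ of them.

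**Keywords:** Gaussian processes, random features, Lie groups, homogeneous spaces, total variation, entropic central limit theorem.

## 1 Introduction

Sampling a Gaussian process from its Karhunen–Loève expansion requires a basis of eigenfunctions, which on a Lie group or homogeneous space can be hard to evaluate. Characters and zonal spherical functions are much more accessible. Azangulov et al. (2024) therefore introduced a sampler which adds up randomly translated copies of these functions with Gaussian weights. The translations are called *phases*.

They assess the sampler through the $L^2$-error of its kernel. Its output, however, is a sample path, which may be passed to an arbitrary nonlinear procedure. This suggests a stricter question: *how many phases make the path itself statistically indistinguishable from an exact one?* We answer this question for uniformly random phases on all compact homogeneous spaces, and for arbitrary phases on simple groups and spheres of dimension at least three.

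**Notation.** For vectors, matrices and tensors, $\|\cdot\|$ is the Euclidean norm of the entries. The operator norm is $\|\cdot\|_{\rm op}$. The standard Gaussian measure is $\gamma$, its density is $\varphi$, and $\Phi$ is the normal distribution function. The Hermite tensors $\mathrm{He}_k=(-1)^k\varphi^{-1}\nabla^{\otimes k}\varphi$ satisfy $\int\langle \mathrm{He}_k,T\rangle^2d\gamma=k!\|\operatorname{Sym}T\|^2$. We set $d_H^2=\int(\sqrt p-\sqrt{p'})^2$, so that $d_{TV}\le d_H$ and $d_H^2\le\min(2d_{TV},\mathrm{KL})$.

### 1.1 Stationary Gaussian Processes and Random Phase Fourier Features

Let $X$ be a homogeneous space of a compact Lie group, with invariant probability measure $\mu$. A *block* is an irreducible invariant subspace of $L^2(X;\mathbb R)$. Fix mutually orthogonal blocks $\mathcal H_1,\dots,\mathcal H_L$, with dimensions $N_j$ and reproducing kernels $K_j$, and let $D=\sum_jN_j$.

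On a sphere, the blocks are the spaces of spherical harmonics of a given degree. On a group $G$ acted on by $G\times G$, they correspond to irreducible representations $V_\lambda$ up to duality. If $V_\lambda$ is self-dual, then $N_j=d_\lambda^2$ and $K_j(g,u)=d_\lambda\chi_\lambda(u^{-1}g)$. Otherwise $N_j=2d_\lambda^2$ and $K_j(g,u)=2d_\lambda\operatorname{Re}\chi_\lambda(u^{-1}g)$.

Consider a kernel $\sum_j\sigma_j^2K_j$ with $\sigma_j>0$, such as a truncated heat or Matérn kernel. Its Gaussian process is $\sum_j\sigma_j\zeta_j$, where the $\zeta_j$ are independent standard Gaussian elements of $\mathcal H_j$. The random phase sampler returns $\sum_j\sigma_jZ_j$, where

$$Z_j=\frac1{\sqrt S}\sum_{s=1}^Sw_{js}K_j(\cdot,u_s),\qquad u_s\sim\mu,\qquad w_{js}\sim \mathrm N(0,1),\tag{1}$$

and all phases and weights are independent.

Observing the path is equivalent to observing $Z=(Z_j)_j\in\mathbb R^D$. We therefore compare its law $P_S$ with $\gamma$, and the coefficients $\sigma_j$ play no further role. One-dimensional blocks are sampled exactly and independently of the others, so we assume $N_j\ge2$.

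In (1), all blocks share the same phases. One can instead draw *separate phases* for each block, at the same evaluation cost. This is the special case of (1) in which $X$ is replaced by $X^L$ and the $j$th block depends only on the $j$th coordinate.

### 1.2 Previous Work and Contributions

Superpositions of randomly centered zonal functions have been studied on spheres. Alegría et al. (2020) give Berry–Esseen bounds for one-point marginals, and Greco and Marinucci (2026) use sparse superpositions to approximate Matérn fields. The closest question to ours is that of Bourguin et al. (2022), who ask how many phases a Poisson model for one eigenspace of $\mathbb S_2$ requires. They prove upper bounds for marginals and for smooth test functions, and the resulting conditions depend strongly on the topology chosen.

Given the phases, $Z$ is Gaussian with a random covariance $\Sigma$. For such vectors, Celli and Peccati (2025), building on Trevisan (2023), bound total variation by $(\mathbb E\|\Sigma-I\|^8)^{1/4}$ times a dimension-dependent constant. Even without that constant, their bound requires $S\gg R^{2n-r}$ on a simple group. This exceeds the true threshold by a factor of order $\sqrt D$.

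In fixed dimension, the leading term of the relative entropy is known from Bobkov et al. (2013). High-dimensional bounds such as that of Deng et al. (2026) assume a Poincaré inequality for the summands. We assume no such regularity: our summands lie on a set of dimension at most $\dim X+L$.

Our contributions are the following.

1. Matching upper and lower bounds, with absolute constants, on all compact homogeneous spaces.
2. The exact transition profile and an optimal test, in the spirit of the Wishart-to-GOE transition of Rácz and Richey (2019).
3. Explicit thresholds on groups and spheres, and a matching lower bound for arbitrary phases.

The upper bound follows the Fisher information approach of Barron (1986) and Johnson and Barron (2004). The key step is to use exchangeability to write the score in terms of one phase, and only then to condition on all the others. This loses nothing at leading order. The bound for arbitrary phases uses the Cassels–Montgomery argument, for which see Brandolini et al. (2021).

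## 2 The Number of Phases on a Compact Homogeneous Space

Define the positive semi-definite kernels

$$Q_j(u,u')=K_j(u,u')^2-N_j,\qquad Q=\sum_jQ_j .$$

Let $q_j$ and $q$ be their norms in $L^2(\mu\otimes\mu)$. Let $\beta$ be the operator norm of $Q$ on $L^2(\mu)$, and let $t=\sum_jN_j(N_j-1)$ be its trace. The threshold is given by

$$S_*^2=\frac18\Big(q^2+2\sum_jq_j^2-2t\Big).$$

### 2.1 A Two-sided Estimate

**Theorem 1.** *We have $q^2/8\le S_*^2\le3q^2/8$. There are absolute constants $c,C>0$ such that for every $X$, every family of blocks and every $S\ge1$,*

$$c\min(1,S_*/S)\le d_H(P_S,\gamma)\le C\min(1,S_*/S).$$

*Proof.* Appendix B.5. ∎

Since the constants do not depend on the blocks, the theorem also settles the untruncated case.

**Corollary 2.** *Let $X$ be connected, and take infinitely many blocks with $\sum_j\sigma_j^2N_j<\infty$. Sample the $j$th block with $S_j\ge N_j$ separate phases. The law of the resulting path is equivalent to that of the Gaussian process if $\sum_jq_j^2/S_j^2<\infty$, and singular to it otherwise.*

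*Proof.* Appendix B.5. ∎

### 2.2 The Transition Profile and an Optimal Test

For $z=(z_j)_j$, define

$$W(z)=\frac1{8S_*}\bigg[\operatorname{Var}_{u\sim\mu}\Big(\sum_jz_j(u)^2\Big)-4\sum_j(N_j-1)\|z_j\|^2+2t\bigg].\tag{2}$$

This statistic measures how unevenly the energy of the whitened path is spread over $X$. For one block, it is a variant of the sample trispectrum (Marinucci and Wigman, 2014).

**Theorem 3.** *Consider a sequence of spaces and families of blocks with $\beta+\sqrt t=o(q)$. Then*

$$\sup_{S\ge1}\Big|\,d_{TV}(P_S,\gamma)-\Big(2\Phi\Big(\frac{S_*}{2S}\Big)-1\Big)\Big|\to0 .$$

*If $S_*/S\to a\in(0,\infty)$, then $W$ converges in law to $\mathrm N(0,1)$ under $\gamma$ and to $\mathrm N(a,1)$ under $P_S$. In particular, the test $W>a/2$ is asymptotically optimal.*

*Proof.* Appendix B.5. ∎

We now calculate $S_*$, and verify this hypothesis, on the spaces of main interest.

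## 3 Thresholds for Lie Groups and Spheres

In this section, $X$ is a compact connected simple Lie group of dimension $n$ and rank $r$, or the sphere $\mathbb S_n$ with $n\ge2$ and $r=1$. The *frequency* of a block is the norm $|\lambda|$ of its highest weight, or its degree $\ell$.

Fix $\varepsilon>0$. Call a block *deep* if $\langle\lambda,\alpha\rangle\ge\varepsilon R$ for all positive roots $\alpha$, or if $\ell\ge\varepsilon R$. A family is *regular at frequency $R$* if all its frequencies are at most $R$ and its deep blocks have total dimension at least $\varepsilon D$.

By Weyl's dimension formula, truncation by Laplace–Beltrami eigenvalue gives a regular family for small $\varepsilon$, with $D\asymp R^n$. A single deep block is also regular, with $D\asymp R^{n-r}$. Below, $R$ is large and constants depend only on $X$ and $\varepsilon$.

### 3.1 Uniformly Random Phases

**Theorem 4.** *For a regular family with shared phases,*

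$$S_*\asymp D\,R^{n/2-r}.$$

*For the eigenvalue truncation with separate phases, $S_*\asymp R^{3(n-r)/2}$. On $\mathbb S_2$, both expressions carry an additional factor $\sqrt{\log R}$. In all these cases, the hypothesis of Theorem 3 holds as $R\to\infty$.*

*Proof.* Appendix B.6. ∎

For the eigenvalue truncation, the orders are as follows. The second column is the scale at which bounds based on $\|\Sigma-I\|$ can first apply.

| $X$ | $t$ | $S_*$, shared phases | $S_*$, separate phases |
|---|---|---|---|
| $\mathbb S_2$ | $R^3$ | $R^2\sqrt{\log R}$ | $R^{3/2}\sqrt{\log R}$ |
| $\mathrm{SO}(3)$ | $R^5$ | $R^{7/2}$ | $R^3$ |
| $\mathrm{SO}(5)$ | $R^{18}$ | $R^{13}$ | $R^{12}$ |

Sharing phases thus raises the threshold by a factor of order $\sqrt L$.

For a single self-dual representation, the definition of $S_*$ gives the exact formula

$$8S_*^2=d_\lambda^4\big(3\dim\operatorname{End}_G(V_\lambda\otimes V_\lambda)-5\big)+2d_\lambda^2 .$$

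For a single degree $\ell$ on $\mathbb S_2$, the Legendre asymptotic $\int_0^1P_\ell^4\sim3\log\ell/(2\pi^2\ell^2)$ of Marinucci and Wigman (2014) gives

$$S_*\sim\frac3\pi\,\ell\sqrt{\log\ell}.$$

### 3.2 Arbitrary Phases

One might hope to do better with repulsive or low-discrepancy phases. The next result shows that this gains at most a constant factor, until there are enough phases for the sampler to be exact.

**Theorem 5.** *Let $X\ne\mathbb S_2$ and take a regular family. Allow the phases $u_1,\dots,u_S$ in (1) to have any joint law, independent of the weights.*

1. *If $S\ge CR^n$, there are deterministic phases for which $Z$ has law exactly $\gamma$.*
2. *If $S\le cR^n$, every choice of phases satisfies $d_{TV}(\operatorname{Law}Z,\gamma)\ge1-C(S/S_*)^{1/8}$.*

*Hence the least $S$ for which $d_{TV}\le1/2$ is attainable has order $\min(S_*,R^n)$.*

*Proof.* Appendix B.6. ∎

For the eigenvalue truncation, the best attainable distance drops from $1-o(1)$ to zero as $S$ passes between two constant multiples of $D$.

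For a single deep block, uniformly random phases have optimal order exactly when $n\le4r$. Among the spaces of Theorem 5, these are $\mathbb S_3$, $\mathbb S_4$, and the groups locally isomorphic to $\mathrm{SU}(2)$ or $\mathrm{SU}(3)$.

## 4 Conclusion

The distance between a random phase sample and an exact one is governed by the $L^2$-norm of $\sum_j(K_j^2-N_j)$. When the law of the whole path matters, separate phases improve on shared ones. On simple groups, designs improve on uniformly random shared phases by a power of the truncation level.

These thresholds are much larger than those needed for a small $L^2$ kernel error, because a test may amplify the highest frequencies. We have not treated the normalized variant of the sampler, nor arbitrary phases on $\mathbb S_2$.

## Appendix A Standard Results

**Result A1** (Tropp, 2012). Let $Y$ be a sum of independent positive semi-definite $N\times N$ matrices of operator norm at most $b$, with $\mathbb EY=mI$. For $0<\eta<1$ and $s\ge m$,

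$$\mathbb P(\lambda_{\min}(Y)\le(1-\eta)m)\le Ne^{-\eta^2m/(2b)},\qquad\mathbb P(\lambda_{\max}(Y)\ge s)\le N(em/s)^{s/b}.$$

**Result A2.** Let $F$ be a nonzero polynomial of degree at most $k$ in a Gaussian vector. Then $\|F\|_{L^4}\le3^{k/2}\|F\|_{L^2}$ by hypercontractivity, and $\mathbb P(|F|\le\epsilon\|F\|_{L^2})\le Ck\epsilon^{1/k}$ (Carbery and Wright, 2001).

**Result A3** (Nualart and Peccati, 2005). Consider a sequence of symmetric 4-tensors $T$ with $24\|T\|^2=1$. If the contractions of $T$ with itself over one, two and three indices tend to zero in norm, then $\langle \mathrm{He}_4,T\rangle$ converges in law to $\mathrm N(0,1)$ under $\gamma$.

**Result A4** (de Bruijn's identity; see Barron, 1986). Let $Y$ have finite variance, let $\zeta\sim\gamma$ be independent of $Y$, and let $\nu_\theta$ be the law of $\sqrt\theta\,Y+\sqrt{1-\theta}\,\zeta$. With $J(\nu)=\int\|\nabla\log(d\nu/d\gamma)\|^2d\nu$,

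$$\mathrm{KL}(\nu_1\|\gamma)=\int_0^1J(\nu_\theta)\frac{d\theta}{2\theta}.$$

**Result A5** (Bondarenko et al., 2013; Gariboldi and Gigante, 2021). On a closed connected oriented Riemannian $n$-manifold, there is a constant $C$ with the following property. For all $R\ge1$ and $S\ge CR^n$, some $S$ points integrate exactly, with equal weights, all eigenfunctions of eigenvalue at most $R^2$.

## Appendix B Proofs

### B.1 Coordinates

Let $x_j(u)\in\mathbb R^{N_j}$ list the values of an orthonormal basis of $\mathcal H_j$. Then $\langle x_j(u),x_j(u')\rangle=K_j(u,u')$, $\|x_j\|^2=N_j$ and $\mathbb Ex_jx_j^\top=I$. Put

$$B(u)=\bigoplus_jx_j(u)x_j(u)^\top,\quad M=B-I,\quad\Sigma=\frac1S\sum_sB(u_s),\quad\Delta=\Sigma-I .$$

Given the phases, $Z\sim\mathrm N(0,\Sigma)$. With $N=\max_jN_j$, direct calculation gives

$$\mathbb EM=0,\quad\operatorname{tr}M=0,\quad\langle M(u),M(u')\rangle=Q(u,u'),\quad\|M\|^2=t,$$

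$$\|M\|_{\rm op}\le N,\qquad\mathbb EM^2=\bigoplus_j(N_j-1)I .$$

A real symmetric matrix commuting with an irreducible orthogonal representation is scalar. Hence the expectation of any spectral function of one block of $\Sigma$, or of a partial sum, is scalar. We refer to this as Schur's lemma.

The covariance operator $\mathcal C$ of $M$ has the same nonzero spectrum as $Q$. Its rank is at most $\sum_j(N_j-1)(N_j+2)/2\le t$, so Cauchy–Schwarz gives $t\le q^2$. In the same way, $N_j(N_j-1)\le q_j^2$. Positive semi-definiteness of the $Q_j$ gives $\sum_jq_j^2\le q^2$. Thus

$$L\le t\le\sum_jq_j^2\le q^2,\qquad N^2\le2t,\qquad\|K_j\|_{L^4}^4=q_j^2+N_j^2\le3q^2.\tag{3}$$

This proves the first assertion of Theorem 1.

Let $\kappa=3\operatorname{Sym}\mathbb E(M\otimes M)$, the fourth cumulant tensor of one summand in (1). In one block, every symmetric $A$ satisfies $\mathbb E\operatorname{tr}(AMAM)=\mathbb E(x^\top Ax)^2-\|A\|^2$. Taking $A$ to be an independent copy $M'$ of $M$ gives

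$$\|\kappa\|^2=3q^2+6\,\mathbb E\operatorname{tr}(MM'MM')=3q^2+6\Big(\sum_jq_j^2-t\Big)=24S_*^2.\tag{4}$$

### B.2 Absence of Small Eigenvalues

Result A1 keeps $\Sigma$ away from singularity when $S\gg N\log N$. This is not enough, since $S_*$ can be as small as $N\sqrt{\log N}$ on $\mathbb S_2$. The next lemma removes the logarithm in the range we need.

**Lemma 6.** *For $\eta\in(0,1)$ and $p\ge1$ there is $C=C(\eta,p)$ with the following property. If a single block of dimension $N$ satisfies $S\ge CN$ and $m:=\|K\|_{L^4}^4\le S^{9/4}$, then*

$$\mathbb P(\lambda_{\min}(\Sigma)<1-\eta)\le CS^{-p}.$$

*Proof.* Result A1 handles $N\le S^{9/10}$. Otherwise $S<N^{10/9}$ and $m\le N^{5/2}$, and we may assume $N$ is large. It suffices to prove the claim with $1-3\eta$ in place of $1-\eta$, for $\eta\le1/3$.

*Step 1: few eigenvalues are small.* We use the resolvent argument of Silverstein and Bai (1995). Consider a sample $x_1,\dots,x_{S'}$ with $y:=N/S'\le\eta^2/400$. Put $\tau=N^{-1/40}$ and $z=E+i\tau$, with $0\le E\le1-\eta$.

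Let $\Gamma$ be the resolvent at $z$ of the sample covariance, and let $\Gamma_1$ be the resolvent with the term of $x_1$ removed. Set $g=\mathbb E\operatorname{tr}\Gamma/N$ and $\xi=x_1^\top\Gamma_1x_1/N$. The Sherman–Morrison formula gives

$$1+zg=\mathbb E\frac{\xi}{1+y\xi},\qquad\frac1{|1+y\xi|}=\Big|1-\frac{x_1^\top\Gamma x_1}{S'}\Big|\le\frac2\tau .$$

By Schur's lemma and the rank-one bound $|\operatorname{tr}(\Gamma-\Gamma_1)|\le1/\tau$, we have $|\mathbb E[\xi\mid x_1]-g|\le1/(N\tau)$.

Removing another vector $x_s$ changes $\xi$ by at most $2|x_1^\top\Gamma'x_s|^2/(\tau NS')$, where the resolvent $\Gamma'$ is independent of $x_1$ and $x_s$. Let $F=\mathbb E(xx^\top)^{\otimes2}$, so that $\|F\|^2=m$. For a fixed matrix $A$,

$$\mathbb E|x_1^\top Ax_s|^4=\operatorname{tr}\big(FA^{\otimes2}F(A^{\otimes2})^*\big)\le m\|A\|_{\rm op}^4 .$$

The Efron–Stein inequality therefore gives $\mathbb E\operatorname{Var}(\xi\mid x_1)\le4m/(\tau^6N^2S')\le4\tau^{14}$. Thus $\mathbb E|\xi-g|\le3\tau^7$, and

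$$|(1+yg)(1+zg)-g|=\Big|\mathbb E\frac{\xi-g}{1+y\xi}\Big|\le6\tau^6 .$$

This forces $|g|\ge1/10$. Also $|1+yg|\ge\tau/2-3\tau^7\ge\tau/4$. Dividing by these two quantities, for large $N$ we get

$$\Big|\frac1g+z-\frac1{1+yg}\Big|\le\frac\tau2.\tag{5}$$

Taking imaginary parts gives

$$\frac\tau2\le\operatorname{Im}g\,\Big(\frac1{|g|^2}-\frac y{|1+yg|^2}\Big)\le\frac{3\tau}2 .$$

Since $\operatorname{Im}g>0$, the bracket is positive. Hence $\sqrt y|g|<1+y|g|$, so $y|g|\le2\sqrt y\le\eta/10$. Now (5) gives $1/|g|\ge\eta/2$. The bracket is therefore at least $\eta^2/8$, and $\operatorname{Im}g\le12\tau/\eta^2$.

Each eigenvalue in $[0,1-\eta)$ contributes at least $\pi/4$ to $\int_0^{1-\eta}\operatorname{Im}\operatorname{tr}\Gamma\,dE$. The expected fraction $\rho$ of such eigenvalues is thus at most $16\tau/\eta^2$.

*Step 2: different batches have different small directions.* Split the sample into $b=\lceil40(2p+1)/\eta\rceil$ batches of size $S'=\lfloor S/b\rfloor$, discarding the remainder. Let $\Pi_i$ be the spectral projection of the $i$th batch covariance onto $[0,1-\eta)$. Then

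$$\Sigma\succeq\frac{S'}S(1-\eta)\Big(bI-\sum_i\Pi_i\Big).$$

The $\Pi_i$ are independent, and $\mathbb E\Pi_i=\rho I$ by Schur's lemma. Result A1 gives

$$\mathbb P\Big(\lambda_{\max}\Big(\sum_i\Pi_i\Big)\ge\eta b\Big)\le N(e\rho/\eta)^{\eta b}\le CN^{-2p}\le CS^{-p}.$$

Outside this event, $\Sigma\succeq(1-\eta)^3I$ once $S\ge b/\eta$. ∎

### B.3 An Entropy Bound

The following bound does not use symmetry.

**Proposition 7.** *Let $B_1,\dots,B_S$ be i.i.d. positive semi-definite matrices with mean $I$ and $\|B_s-I\|^2\le t$. Define $M_s,\Sigma,\Delta,\kappa$ as above, let $q^2=\mathbb E\langle M_1,M_2\rangle^2$, and let $P_S$ be the mixture of the laws $\mathrm N(0,\Sigma)$. Suppose $0<\eta\le1/10$ and $S\ge2\sqrt t/\eta$. Let $\delta$ be the probability that*

$$\mathcal E_1=\Big\{S^{-1}\sum_{s\ge2}B_s\succeq(1-\eta)I\Big\}$$

*fails. Then there is a law $P^\sharp$ with $d_{TV}(P_S,P^\sharp)\le\delta$ and, for an absolute constant $C$,*

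$$\mathrm{KL}(P^\sharp\|\gamma)^{1/2}\le\frac{\|\kappa\|}{\sqrt{48}\,S}+C\sqrt\eta\,\frac qS+\sqrt{t\delta}.$$

*Proof.* Let $\mathcal E=\{\Sigma\succeq(1-\eta)I\}\supseteq\mathcal E_1$ and $\Sigma_\theta=I+\theta\mathbf 1_{\mathcal E}\Delta$. Let $Y$ be conditionally $\mathrm N(0,\Sigma_\theta)$, with law $\nu_\theta$. Put $P^\sharp=\nu_1$, which is within $\delta$ of $P_S$. The laws $\nu_\theta$ are those of Result A4.

By exchangeability,

$$\nabla\log\frac{d\nu_\theta}{d\gamma}(Y)=\mathbb E[(I-\Sigma_\theta^{-1})Y\mid Y]=\theta\,\mathbb E[\mathbf 1_{\mathcal E}M_1\Sigma_\theta^{-1}Y\mid Y].$$

The event $\mathcal E\setminus\mathcal E_1$ contributes at most $\theta\sqrt{2t\delta}$ in $L^2$, because $\operatorname{tr}(M_1\Sigma_\theta^{-1}M_1)\le2t$. On $\mathcal E_1$ we condition additionally on $B_2,\dots,B_S$, which can only increase the $L^2$-norm.

Fix these matrices, and write $M=M_1$. Then $\Sigma_\theta=\Omega+\theta M/S$ for a fixed $\Omega\succeq(1-\eta)I$. Put $A=\theta\,\Omega^{-1/2}M\Omega^{-1/2}/S$, so that $\|A\|\le\eta$. Let $\varphi_A$ be the density of $\mathrm N(0,I+A)$. After the substitution $Y=\Omega^{1/2}\zeta$, the second moment to be bounded is

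$$\mathcal I=\int\frac{\|V\|^2}{h}\,d\gamma,\qquad V=\frac{\mathbb E[M\Omega^{-1/2}\nabla\varphi_A]}\varphi,\qquad h=\frac{\mathbb E\varphi_A}\varphi .$$

Since $\varphi_A=\exp(\frac12\langle A,\nabla^2\rangle)\varphi$, we have the $L^2(\gamma)$-convergent expansion $V=-\sum_kV_k$, where

$$(V_k)_i=\frac1{2^kk!}\big\langle \mathrm{He}_{2k+1},\ \mathbb E[(\Omega^{-1/2}Me_i)\otimes A^{\otimes k}]\big\rangle .$$

The term $V_0$ vanishes because $\mathbb EM=0$. Symmetrization commutes with tensor powers of $\Omega^{-1/2}$, and symmetrizing the last three indices of $\mathbb E(M\otimes M)$ gives $\kappa/3$. Hence

$$\|V_1\|_{L^2}^2\le\frac{\theta^2\|\kappa\|^2}{6(1-\eta)^3S^2}.$$

For all $k\ge1$, we have $\|\mathbb EM^{\otimes(k+1)}\|^2=\mathbb E\langle M,M'\rangle^{k+1}\le t^{k-1}q^2$ and $(2k+1)!/(4^kk!^2)\le2k+1$. Therefore

$$\|V_k\|_{L^2}^2\le8(2k+1)\,\eta^{2k-2}\,\theta^2q^2/S^2 .$$

Using $\|\kappa\|\le3q$, and applying hypercontractivity coordinatewise, we obtain

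$$\|V\|_{L^2}\le\frac{\theta\|\kappa\|}{\sqrt6\,S}+\frac{C\eta\theta q}S,\qquad\|V\|_{L^4}\le\frac{C\theta q}S .$$

It remains to control the denominator. If $\alpha_i$ are the eigenvalues of $A$, Jensen's inequality gives

$$\int h^{-2}d\gamma\le\mathbb E\prod_i\frac{(1+\alpha_i)^{3/2}}{(1+3\alpha_i)^{1/2}}\le1+C\eta^2 .$$

Since $\int h^{-1}d\gamma\ge1$, it follows that $\|h^{-1}-1\|_{L^2}\le C\eta$. Hence $\mathcal I\le\|V\|_{L^2}^2+C\eta\|V\|_{L^4}^2$. Altogether,

$$J(\nu_\theta)^{1/2}\le\theta^2\Big(\frac{\|\kappa\|}{\sqrt6\,S}+C\sqrt\eta\,\frac qS\Big)+\theta\sqrt{2t\delta}.$$

Taking the norm in $L^2(d\theta/2\theta)$ proves the claim. ∎

In our setting, apply Lemma 6 to each block, with $S-1$ phases, tolerance $\eta/2$ and $p=10$. By (3) and a union bound, there is $C_\eta\ge2/\eta$ such that

$$S\ge C_\eta\sqrt t\ \text{ and }\ q\le S^{11/10}\quad\Longrightarrow\quad\delta\le C_\eta S^{-8}.\tag{6}$$

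### B.4 The Quartic Statistic

Let $T$ be a symmetric 4-tensor, and write $T[A]$ for its contraction with a matrix $A$. Compare terms of degree four in $v$ in the generating function $e^{\langle v,z\rangle-\|v\|^2/2}$ at $z=\Sigma^{1/2}\zeta$. This gives $\langle \mathrm{He}_4(\Sigma^{1/2}\zeta),T\rangle=W_4+W_2+W_0$, where

$$W_4=\langle \mathrm{He}_4(\zeta),(\Sigma^{1/2})^{\otimes4}T\rangle,\quad W_2=6\langle \mathrm{He}_2(\zeta),\Sigma^{1/2}T[\Delta]\Sigma^{1/2}\rangle,\quad W_0=3\langle T[\Delta],\Delta\rangle.\tag{7}$$

Take $T=\kappa/(24S_*)$, so that $24\|T\|^2=1$ by (4). We have

$$\langle \mathrm{He}_4(z),M\otimes M\rangle=(z^\top Mz)^2-4z^\top M^2z+2t,$$

so $\langle \mathrm{He}_4,T\rangle$ is the statistic $W$ of (2). From now on, put $a=S_*/S$ and $y=N/S$.

**Lemma 8.** *Let $\zeta\sim\gamma$ be independent of the phases, and let $Z=\Sigma^{1/2}\zeta$. Then $\mathbb EW(Z)=a$ and*

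$$\mathbb E\big(W(Z)-W(\zeta)-a\big)^2\le C\Big(y+y^3+(1+y^2)\frac\beta S+\frac{\beta^2}{S^2}\Big).$$

*Moreover, $d_{TV}(P_S,\gamma)\ge1-Cy^{-1/8}$.*

*Proof.* We bound the three terms of (7) in turn.

*The term $W_0$.* Write $W_0=3S^{-2}\sum_{s,s'}\langle T[M_s],M_{s'}\rangle$. By invariance of $T$, the diagonal terms are deterministic, and they sum to $\langle T,\kappa\rangle/S=a$. The other terms are centered, and orthogonal for distinct unordered pairs. Hence $\operatorname{Var}W_0\le18S^{-2}\operatorname{tr}(T\mathcal CT\mathcal C)\le\beta^2/S^2$.

*The term $W_2$.* We have $\mathbb EW_2^2\le72\,\mathbb E\|T[\Delta]\Sigma\|^2$. Put $F_s=T[M_s]$. Then $\mathbb E\|F_s\|^2\le\beta$, so $\mathbb E\|T[\Delta]\|^2\le\beta/S$. Next,

$$T[\Delta]\Delta=\frac{\mathbb EF_1M_1}S+\frac1{S^2}\sum_s(F_sM_s-\mathbb EF_sM_s)+\frac1{S^2}\sum_{s\ne s'}F_sM_{s'} .$$

By Cauchy–Schwarz, $\|\mathbb EF_1M_1\|^2\le\mathbb E\|F_1\|^2\,\|\mathbb EM^2\|_{\rm op}$. The three terms thus have mean squares at most $\beta N/S^2$, $\beta N^2/S^3$ and $2\beta N/S^2$. Hence $\mathbb EW_2^2\le C(1+y^2)\beta/S$.

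*The term $W_4$.* For $s_1,\dots,s_4\ge0$,

$$(\sqrt{s_1s_2s_3s_4}-1)^2\le C\sum_i\big((s_i-1)^2+(s_i-1)^4\big).$$

Diagonalizing $\Sigma$ therefore gives $\mathbb E(W_4-W(\zeta))^2\le C\|\mathbb E(\Delta^2+\Delta^4)\|_{\rm op}$. Here $\|\mathbb E\Delta^2\|_{\rm op}\le y$. Expanding the fourth power in the $j$th block, and using $|\operatorname{tr}(MM'MM')|\le\operatorname{tr}(M^2M'^2)$, gives

$$\mathbb E\operatorname{tr}\Delta_j^4\le N_j^4/S^3+3N_j^3/S^2 .$$

By Schur's lemma, $\|\mathbb E\Delta^4\|_{\rm op}\le y^3+3y^2$. This proves the first claim.

For the second claim, assume $y\ge1$ and consider $U=\|Z_j\|^2-N$ in a largest block. Under $\gamma$, $\mathbb EU^2=2N$. Under $P_S$, given the phases, $\mathbb EU^2=2\operatorname{tr}\Sigma_j^2\ge2Ny$, since $\Sigma_j$ has trace $N$ and rank at most $S$. The event $|U|>y^{1/4}\sqrt{2N}$ has probability at most $y^{-1/2}$ under $\gamma$. By Result A2, it has probability at least $1-Cy^{-1/8}$ under $P_S$. ∎

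### B.5 Proofs for Section 2

**Proof of Theorem 1.** For the upper bound, take $\eta=1/10$. We may assume $S\ge C_\eta q$, since $d_H\le\sqrt2$ always. Then (6) applies by (3). Proposition 7 and $q\ge\sqrt2$ give

$$d_H(P_S,\gamma)\le\sqrt{2\delta}+\mathrm{KL}(P^\sharp\|\gamma)^{1/2}\le Cq/S+CS^{-3}\le C'a .$$

For the lower bound, Lemma 8 gives an absolute $y_0$ such that $d_H\ge d_{TV}\ge1/2$ when $y\ge y_0$. When $y<y_0$, the same lemma and $\beta/S\le\sqrt8\,a$ give $\mathbb EW(Z)^2\le C(1+a^2)$. By Cauchy–Schwarz,

$$a=\mathbb EW(Z)-\mathbb EW(\zeta)\le d_H(P_S,\gamma)\big(2\mathbb EW(Z)^2+2\big)^{1/2}.$$

The claim follows. ∎

**Proof of Corollary 2.** The function $\det(x_j(u_1),\dots,x_j(u_{N_j}))$ is real-analytic and not identically zero on the connected manifold $X^{N_j}$. Thus $\Sigma_j$ is almost surely invertible, and the law of $Z_j$ is equivalent to the standard Gaussian law.

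By the theorem of Kakutani (1948), the product laws are equivalent if the squared Hellinger distances of the factors are summable, and singular otherwise. Apply Theorem 1 to each factor. ∎

**Proof of Theorem 3.** It suffices to consider subsequences along which $a$ and $y$ converge in $[0,\infty]$.

If $a\to0$, use Theorem 1. Suppose $a\to\infty$. If $y\to\infty$, the last part of Lemma 8 gives $d_{TV}\to1$. If $y$ is bounded, then $\beta/S=o(a)$, so Lemma 8 gives $W(Z)/a\to1$ in probability. Since $W(\zeta)/a\to0$, again $d_{TV}\to1$.

Now suppose $a$ has a finite positive limit, which we also call $a$. Then $S\asymp q\to\infty$, while $\sqrt t/S$, $y$ and $\beta/S$ tend to zero.

We first check the hypothesis of Result A3. Viewed as a $D^2\times D^2$ matrix, $\kappa$ is a sum of three terms. One has operator norm $\beta$. The other two have the operator norm of the expected Kronecker product $\mathbb E(M\otimes M)$, which is at most $\|\mathbb EM^2\|_{\rm op}\le N$ by Cauchy–Schwarz.

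Viewed as a $D\times D^3$ matrix, $\kappa$ has operator norm at most $3\sqrt{\beta N}$, because

$$\|\mathbb E[(Mv)\otimes M]\|^2\le\beta\,\mathbb E\|Mv\|^2\le\beta N\|v\|^2 .$$

Both bounds are $o(\|\kappa\|)$. The norm of a contraction of $T$ is at most $\|T\|$ times the corresponding operator norm, so all contractions tend to zero. Thus $W$ converges in law to $\xi\sim\mathrm N(0,1)$ under $\gamma$. By Lemma 8, it converges to $\xi+a$ under $P_S$.

It remains to show that no other statistic does better. Fix $\eta$. By Proposition 7, (4) and (6), we have $d_{TV}(P_S,P^\sharp)\to0$ and

$$\limsup\mathrm{KL}(P^\sharp\|\gamma)\le(1+C\sqrt\eta)\,a^2/2 .$$

Let $F_b(w)=a\max(-b,\min(w,b))$, and let $\gamma_b$ be the probability measure proportional to $e^{F_b(W)}\gamma$. Then

$$\limsup\mathrm{KL}(P^\sharp\|\gamma_b)\le(1+C\sqrt\eta)\frac{a^2}2-\mathbb EF_b(\xi+a)+\log\mathbb Ee^{F_b(\xi)} .$$

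As $b\to\infty$, the right-hand side tends to $C\sqrt\eta\,a^2/2$. On the other hand,

$$\lim_{b\to\infty}\lim d_{TV}(\gamma_b,\gamma)=\tfrac12\mathbb E\big|e^{a\xi-a^2/2}-1\big|=2\Phi(a/2)-1 .$$

Pinsker's inequality and the triangle inequality finish the proof on letting $\eta\to0$. ∎

### B.6 Proofs for Section 3

Let $\bar X$ be the quotient of the group by its center, or of the sphere by $\pm1$. Let $\mathcal F_k$ be the span of the blocks of frequency at most $k$ which descend to $\bar X$, including the constants. It is invariant under $Q$, and Weyl's law gives $\dim\mathcal F_k\asymp k^n$ for $k\ge1$.

**Lemma 9.** *Every block of frequency at most $R$ satisfies $q_j\le CN_jR^{n/2-r}$, with an additional factor $\sqrt{\log R}$ on $\mathbb S_2$. For a regular family and $1\le k\le c_1R$, all eigenvalues of $Q$ on the mean-zero part of $\mathcal F_k$ are at least $cDk^{-r}$.*

*Proof.* Since each $Q_j$ is positive semi-definite, it suffices to prove the second claim for a single deep block.

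*Groups.* Write $|\chi_\lambda|^2=\sum_\nu c_\nu\chi_\nu$, where $c_\nu$ is the multiplicity of $V_\lambda$ in $V_\lambda\otimes V_\nu$. Let $m_\nu$ be the multiplicity of the zero weight in $V_\nu$. We use three standard facts (Kostant, 1959; Humphreys, 1972).

- We have $c_\nu\le m_\nu$, with equality if $\lambda+\omega$ is dominant for every weight $\omega$ of $V_\nu$.
- The multiplicity $m_\nu$ is at most the number of ways to write $\nu$ as a sum of positive roots. There are $(n-r)/2$ positive roots, so $m_\nu\le C(1+|\nu|)^{(n-3r)/2}$.
- If $\nu$ lies in the root lattice, then zero is a weight of maximal multiplicity. There are at most $C(1+|\nu|)^r$ weights, so $m_\nu/d_\nu\ge c(1+|\nu|)^{-r}$.

Only $\nu$ with $|\nu|\le2R$ occur, and $n\ge3r$. Hence $\|\chi_\lambda\|_{L^4}^4=\sum_\nu c_\nu^2\le CR^{n-2r}$, which gives the first claim.

The eigenvalue of $K_j^2$ on the matrix coefficients of $V_\nu$ is at least $N_jc_\nu/d_\nu$. Indeed, in the non-self-dual case the additional terms $\chi_\lambda^2$ and $\bar\chi_\lambda^2$ have nonnegative coefficients. If $\lambda$ is deep and $|\nu|\le c_1R$, then $c_\nu=m_\nu$. This gives the second claim.

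*Spheres.* Write $K_\ell=N_\ell\phi_\ell$, where $N_\ell\asymp\ell^{n-1}$. The bound $|\phi_\ell(\cos\vartheta)|\le C(1+\ell\vartheta)^{-(n-1)/2}$ holds for $\vartheta\le\pi/2$ (Szegő, 1975, Theorem 7.32.2). Integrating gives $\|\phi_\ell\|_{L^4}^4\le C\ell^{-n}$, with a factor $\log(2\ell)$ if $n=2$. This is the first claim.

Put $\alpha=(n-1)/2$, and let $2\le2i\le\ell$. Dougall's formula (Andrews et al., 1999, Section 6.8) states that the Gegenbauer polynomials satisfy

$$\int(C^\alpha_\ell)^2C^\alpha_{2i}\,d\mu=c_\alpha\,\frac{\Gamma(\ell+i+2\alpha)}{\Gamma(\ell+i+\alpha+1)}\,\frac{\Gamma(\ell-i+\alpha)}{\Gamma(\ell-i+1)}\,\frac{\Gamma(i+\alpha)^2}{\Gamma(i+1)^2}.$$

Since $C_\ell^\alpha(1)\asymp\ell^{2\alpha-1}$, the eigenvalue of $K_\ell^2$ in degree $2i$ is $N_\ell^2\int\phi_\ell^2\phi_{2i}\,d\mu\asymp N_\ell/i$. ∎

**Proof of Theorem 4.** The upper bound follows from $q\le\sum_jq_j$ and Lemma 9.

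For the lower bound, choose a constant $A$ so large that $\dim\mathcal F_{Ak}\ge2\dim\mathcal F_k$ for all $k\ge1$. Summing squared eigenvalues over $k=A,A^2,\dots$ up to $c_1R$ gives

$$q^2\ge cD^2\sum_kk^{n-2r}.$$

The sum has order $R^{n-2r}$, except on $\mathbb S_2$, where it has order $\log R$.

The kernel $Q+D$ is nonnegative with row integrals $D$, so $\beta\le D$. Also $\sqrt t\le D$. Since $D=o(q)$, the hypothesis of Theorem 3 holds.

With separate phases, the $Q_j$ act on mutually orthogonal subspaces of $L^2(X^L)$. Thus $q^2=\sum_jq_j^2$ and $\beta\le N$. There are order $R^r$ blocks, of which a positive fraction are deep. The single-block estimates therefore give $q^2\asymp R^r\cdot R^{3n-4r}$, with a factor $\log R$ on $\mathbb S_2$. Finally, $\beta^2\le2t\le CR^{2n-r}=o(q^2)$. ∎

**Proof of Theorem 5.** A product of two functions from one block has frequency at most $2R$. For $S\ge CR^n$, Result A5 therefore provides phases with $\Sigma=I$. This proves the first part.

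For the second part, fix arbitrary phases, and let $\hat\mu$ be their empirical measure. Put

$$v(u)=\langle B(u),\Delta\rangle=\int Q(u,u')\,d\hat\mu(u').$$

Take $k=c_1R$. Let $\Pi$ be the reproducing kernel of $\mathcal F_{k/2}$, and put $\Psi=\Pi^2/\dim\mathcal F_{k/2}$, where the square is pointwise. This kernel is nonnegative and positive semi-definite, with row integrals one. Its eigenvalues thus lie in $[0,1]$, and its range lies in $\mathcal F_k$.

The squared norm of the projection of $\hat\mu$ onto the mean-zero part of $\mathcal F_k$ is therefore at least

$$\iint\Psi\,d\hat\mu\,d\hat\mu-1\ge\frac{\dim\mathcal F_{k/2}}S-1\ge\frac{c'R^n}S,$$

provided $S\le cR^n$. By Lemma 9 and Theorem 4,

$$\|v\|_{L^2}^2\ge cD^2R^{n-2r}/S\ge c'q^2/S .$$

Now let $T'=\operatorname{Sym}\int B\otimes B\,d\mu$ and $W'=\langle \mathrm{He}_4,T'\rangle$. This statistic does not depend on the phases. Under $\gamma$ it is centered, with variance at most $24(q^2+D^2)\le Cq^2$. By (7), its mean under $\mathrm N(0,\Sigma)$ is

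$$3\langle T'[\Delta],\Delta\rangle=\|v\|_{L^2}^2+2\int\operatorname{tr}(B\Delta B\Delta)\,d\mu\ge c\,qa,$$

since $\operatorname{tr}(B\Delta B\Delta)=\|B^{1/2}\Delta B^{1/2}\|^2\ge0$.

We may assume $a\ge1$. The event $|W'|>q\sqrt a$ has probability at most $C/a$ under $\gamma$. By Result A2, it has probability at least $1-Ca^{-1/8}$ under $\mathrm N(0,\Sigma)$. This holds for every configuration of phases, and hence for every joint law.

The final assertion follows from the two parts and Theorem 1. ∎
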